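# The price of learning the MSE-optimal adjustment set in linear Gaussian causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite samples, an invalid adjustment set can give a much smaller mean squared error than the asymptotically optimal set $O$, but the best set depends on unknown parameters. We study how closely any estimator can match it in linear Gaussian causal models with a known graph and pre-treatment covariates. The price of learning is the smallest attainable worst-case ratio between the mean squared error of an estimator and that of the best set, over models in which $O$ has variance inflation factor at most $\rho$. In large samples, always adjusting for $O$ gives the ratio $\rho$.

We prove that for every fixed graph the large-sample price is $1$, or $\{2+o(1)\}\log\rho$ as $\rho\to\infty$, or between $0.44\rho$ and $\rho$. We give a necessary and sufficient graphical criterion for each case. Two confounding parents of the outcome already force the last case, and the lower constant tends to one as their number grows. We also obtain a lower bound for complete graphs in which the number of covariates is comparable to the sample size. When the joint law of treatment and covariates is known, we determine the large-sample price up to a universal factor. Finally, even when all parameters are known, approximating the best set within any fixed factor below $\rho$ is strongly NP-hard.

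## 1 Introduction

Consider two toy models for a sample of size $n$. Let $U_1,U_2,e,\epsilon$ be independent standard normal variables, let the treatment be $A=a(U_1+U_2)+e$, and put $t=2/\sqrt n$. The outcome is

$$
\mathcal M_0:\ Y=taU_2+\epsilon,
\qquad\qquad
\mathcal M_1:\ Y=tA-taU_1+\epsilon. \tag{1}
$$

The causal effect is $0$ in the first model and $t$ in the second. Adjusting for both covariates gives mean squared error $1/(n-5)$. It suffices to adjust for $U_2$ in $\mathcal M_0$ and for $U_1$ in $\mathcal M_1$, and doing so divides the error by about $1+a^2$. However, the two outcomes differ only by $te$, so the sample cannot reliably distinguish the models. For large $a$, the analyst sees two very precise estimates and does not know which is correct.

Graphical theory identifies a set $O$ with the smallest asymptotic variance among valid adjustment sets (Henckel et al., 2022; Rotnitzky and Smucler, 2020). Rutsch et al. (2025) also allow invalid sets and define the *MSE-optimal adjustment set* for a given model and sample size. They prune the candidates graphically and select among the rest by estimated mean squared error. Their experiments leave a large gap. In their first example with $n=100$, the errors are $0.0064$ for $O$, $0.0048$ for the selected set and $0.0002$ for the MSE-optimal set.

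In this paper, we ask when any procedure can be guaranteed to close such a gap. We divide all graphs with pre-treatment covariates into three classes (Theorem 2). Without confounding, there is nothing to gain in large samples. With a single source of confounding, a combination of two regressions matches the best adjustment set up to a logarithmic factor, and that factor is necessary. In every other graph, the large-sample worst-case ratio of any estimator is at least $0.44$ times that of $O$. This constant tends to one with the number of confounding parents of the outcome.

We also describe the price for a known joint law of treatment and covariates (Theorem 1), treat complete graphs with many covariates (Theorem 3), and prove a computational barrier at the same factor (Theorem 4). A logarithmic guarantee returns if all candidate biases are known to be nonnegative (Proposition 1).

The closest earlier work combines one unbiased estimator with one possibly biased estimator (Bickel, 1984; de Chaisemartin and D'Haultfœuille, 2020; Armstrong et al., 2023). Logarithmic costs of adaptation are known there, in normal means (Donoho and Johnstone, 1994), and in variable selection for prediction (Foster and George, 1994), whose risk ratio we adapt. Claeskens and Hjort (2003) select models by the estimated error of one target. Leeb and Pötscher (2008) show that sparse estimators have poor worst-case risk, whereas our lower bounds cover all estimators.

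Our logarithmic bounds use soft thresholding and the constrained-risk idea of Brown and Low (1996). Cai and Low (2005) show that adaptation for linear functionals can cost more than a logarithm. Our contribution is to determine which cost a causal graph imposes when the comparison includes every adjustment set.

## 2 Preliminaries

### 2.1 Linear Gaussian causal models

Let $\mathcal G$ be a known directed acyclic graph containing the edge $A\to Y$. All other nodes are observed *covariates*, and none is a descendant of $A$. In a model $\mathcal M$, each node is a linear combination of its parents plus independent centred Gaussian noise. Coefficients are arbitrary real numbers and noise variances are positive. We observe $n$ independent copies of all variables.

The asymptotically optimal set is $O=\mathrm{Pa}(Y)\setminus\{A\}$. Write $k=|O|$ and

$$
Y=\tau A+\beta^TO+\epsilon,\qquad \operatorname{var}(\epsilon)=\omega .
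$$

We call the covariance matrix $\Sigma$ of the treatment and covariates the *design*. It varies independently of $(\tau,\beta,\omega)$.

The ancestors $\mathrm{An}(V)$ include $V$. All d-separations refer to $\mathcal G$ with the edge $A\to Y$ removed. We write $\sigma_{xy.K}$ for a partial covariance. It vanishes in all models under d-separation, and otherwise is nonzero on an open dense set of parameters (Spirtes et al., 2000).

### 2.2 Mean squared error of adjustment sets

Let $\hat\tau_K$ be the coefficient of $A$ in the least squares regression of $Y$ on an intercept, $A$ and a covariate set $K$. Define

$$
b_K=\frac{\sigma_{Oa.K}}{\sigma_{aa.K}}\in\mathbb R^k,
\qquad
\rho_K=\frac{\sigma_{aa}}{\sigma_{aa.K}}\ge1 .
$$

The bias of $\hat\tau_K$ is $b_K^T\beta$, and $\rho_K$ is the variance inflation factor. For $|K|<n-3$, the mean squared error is (Rutsch et al., 2025, Appendix 2)

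$$
R_K=(b_K^T\beta)^2+\frac{\sigma_{yy.aK}}{\sigma_{aa.K}(n-|K|-3)}
\ \ge\ \frac{\omega\rho_K}{\sigma_{aa}(n-3)}. \tag{2}
$$

We put $R_K=\infty$ for larger sets. An MSE-optimal set attains $R_*=\min_KR_K$.

A set $K$ is *valid* if $b_K=0$ for every design, or equivalently if $K$ d-separates $A$ from $O\setminus K$. In that case $\sigma_{aa.K}=\sigma_{aa.K\cup O}$, so $\rho_K\ge\rho_O$.

Throughout we assume $n>k+3$ and write

$$
m=n-k-3,\qquad \nu=m+1,\qquad d=(n-3)/m .
$$

By (2),

$$
R_O\le d\,\rho_O R_*, \tag{3}
$$

with equality when $\beta=0$. The factor $\rho_O$ reflects collinearity with the treatment, and $d$ reflects lost degrees of freedom.

### 2.3 The price of learning

**Definition 1 (Price of learning).** For $\rho>1$, let

$$
\Pi_n(\mathcal G,\rho)=\inf_\delta\ \sup_{\mathcal M:\,\rho_O\le\rho}\
\frac{E_{\mathcal M}(\delta-\tau)^2}{R_*(\mathcal M)} .
$$

The infimum is over all estimators. We define $\Pi_n(\Sigma)$ in the same way, with the supremum over models with the known design $\Sigma$.

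Thus $\delta$ may select, average or shrink, and its computational cost is unrestricted. Always using $O$ gives $\Pi_n(\mathcal G,\rho)\le d\rho$. The supremum is taken separately for each $n$, so the problem remains nontrivial in large samples.

Assuming faithfulness does not change $\Pi_n(\mathcal G,\rho)$. Indeed, faithful models are dense in the class, $R_*$ is continuous, and the risk of every estimator is lower semicontinuous by Fatou's lemma.

## 3 Learning the MSE-optimal adjustment set

### 3.1 The price for a known design

The empty set has the smallest inflation factor. The price depends on the next smallest factor among sets whose bias has a different direction.

**Definition 2 (Competing inflation factor).** For a design with $\rho_O>1$, let

$$
r=\min\big[\{\rho_O\}\cup\{\rho_K:\ b_K\notin\operatorname{span}(b_\emptyset)\}\big].
$$

Write $\operatorname{soft}(x;t)=\operatorname{sign}(x)(|x|-t)_+$ and $\Lambda_\nu(x)=\nu(x^{2/\nu}-1)$. Note that $\Lambda_\nu(x)\to2\log x$ as $\nu\to\infty$. Let $\hat\beta$ come from the regression on $A$ and $O$, and let $\hat s$ be the usual standard error of $\hat\theta=b_\emptyset^T\hat\beta$. Define

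$$
\delta=\hat\tau_O+\hat\theta-\operatorname{soft}\{\hat\theta;\Lambda_\nu(r)^{1/2}\hat s\}. \tag{4}
$$

**Theorem 1 (Price for a known design).** For every design with $\rho_O>1$ and every $n>k+3$, the estimator (4) gives

$$
\Pi_n(\Sigma)\le d\,\frac{\rho_O}{r}\{2+\Lambda_\nu(r)\}.
$$

Conversely,

$$
\liminf_{n\to\infty}\Pi_n(\Sigma)\ge\frac{\rho_O}{r}\,g(r).
$$

Here $g$ is a universal function with $\inf_{r\ge1}g(r)/(1+\log r)>0$ and $g(r)\sim2\log r$ as $r\to\infty$.

The large-sample price is therefore $(\rho_O/r)(1+\log r)$ up to a universal factor, whatever the number of candidate sets. The proofs for this section are in Appendix 2.

### 3.2 Graphical criteria

We now let the design be unknown. A *confounding parent* is a member of $O$ that is d-connected to $A$ given the empty set. Let $q$ be their number.

**Definition 3 (Types of confounding).** The graph is *unconfounded* if $q=0$. It is *singly confounded* if it has exactly one confounding parent $U$ and every covariate set $K$ satisfies at least one of the following conditions:

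1. $K\cap\mathrm{An}(Y)$ is valid.
2. $K$ d-separates $A$ from $O\setminus(K\cup\{U\})$.

All other graphs are *multiply confounded*.

Under the first condition, $K$ inflates the variance at least as much as $O$. Under the second, its bias comes from $U$ alone.

For a singly confounded graph, put $P=O\setminus\{U\}$. Let $\hat b$ be the coefficient of $A$ in the sample regression of $U$ on an intercept, $A$ and $P$, so that $\hat\tau_P-\hat\tau_O=\hat b\hat\beta_U$. With $\hat s=|\hat b|\operatorname{se}(\hat\beta_U)$, define

$$
\delta=\hat\tau_P-\operatorname{soft}\{\hat\tau_P-\hat\tau_O;\Lambda_\nu(\rho)^{1/2}\hat s\}. \tag{5}
$$

Let $c_j$ be the supremum of the Bayes risk for estimating $x$ from one $\mathcal N(x,1)$ observation under squared error, over priors with at most $j$ atoms. The symmetric prior on $\pm1$ gives $c_2>0.44$ (Casella and Strawderman, 1981). Moreover $c_j\uparrow1$. This is because the least favourable prior on a bounded interval has finite support (Ghosh, 1964), and its risk tends to one as the interval grows (Bickel, 1981).

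**Theorem 2 (Graphical trichotomy).** Fix $\mathcal G$ and $\rho>1$, and write $\Pi_n=\Pi_n(\mathcal G,\rho)$.

(i) If $\mathcal G$ is unconfounded, then $\Pi_n\le d$ and $\Pi_n\to1$.

(ii) If $\mathcal G$ is singly confounded, then (5) gives $\Pi_n\le d\{3+\Lambda_\nu(\rho)\}$ for every $n>k+3$, and

$$
g(\rho)\le\liminf_n\Pi_n\le\limsup_n\Pi_n\le3+2\log\rho .
$$

(iii) If $\mathcal G$ is multiply confounded, then

$$
c_{\max(q,2)}\,\rho\le\liminf_n\Pi_n\le\limsup_n\Pi_n\le\rho .
$$

Furthermore, $\limsup_n\Pi_n\le\{c_N+o(1)\}\rho$ as $\rho\to\infty$, where $N$ is the number of distinct functions $\Sigma\mapsto b_K$ among invalid sets $K$.

For $q\ge2$, the constant $c_q$ cannot be improved. Consider the chain $O_q\to\cdots\to O_1\to A$ with every $O_j$ a parent of $Y$. There $b_K$ depends only on the member of $K$ closest to $A$, if there is one. Hence $N=q$, and the large-sample price is $\{c_q+o(1)\}\rho$.

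Since $c_q\to1$, always adjusting for $O$ is nearly minimax in large samples in any graph with many confounding parents, although the benchmark is the best possibly invalid set.

### 3.3 Many covariates

When $k$ is comparable to $n$, the factor $d$ in (3) matters. Under confounding, this additional gain can also be impossible to learn.

**Theorem 3 (Complete graphs).** Fix $\rho>1$. Consider graphs in which every two nodes of $O\cup\{A\}$ are adjacent. If $k\to\infty$ and $n-k\to\infty$, then

$$
\{1-o(1)\}\{1+(\rho-1)d\}\le\Pi_n(\mathcal G,\rho)\le\rho d .
$$

There is no further condition on $k/n$, and $d$ may diverge. Asymptotically, no estimator reduces the worst-case ratio of $O$ by more than the fraction $1/\rho$. If $k/n\to0$, the price converges to $\rho$.

### 3.4 Computing the MSE-optimal set

Suppose now that all parameters are known. Sparse regression is hard under a constraint on the number of variables (Natarajan, 1995; Foster et al., 2015). For adjustment sets, hardness arises even when the degrees-of-freedom penalty is negligible.

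**Theorem 4 (Hardness of approximation).** Fix $1\le\alpha<\rho$. Given $n$ and a model with rational parameters and $\rho_O\le\rho$, it is NP-hard to find a set $K$ with $R_K\le\alpha R_*$. This holds on instances in which $n$ and all numerators and denominators are bounded by a polynomial in the number of nodes, and $d\to1$.

By (3), the set $O$ achieves the factor $d\rho$, so the threshold $\rho$ is sharp when $d\to1$.

### 3.5 Biases with a common direction

In (1), one short regression may be too high and the other too low. Excluding this possibility restores a logarithmic guarantee in every graph. The estimator below borrows the precision-corrected minimum used for intersection bounds (Chernozhukov et al., 2013). We write $\hat s_K$ for the usual standard error of $\hat\tau_K$.

**Proposition 1 (Nonnegative biases).** Let $\mathcal K$ be a nonempty family of sets of size at most $p$, where $k\le p\le n-7$. Put $\lambda^2=\Lambda_{n-p-2}(3|\mathcal K|\rho^2d^2)$ and

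$$
\delta=\max\Big\{\hat\tau_O-\lambda\hat s_O,\ \min_{K\in\mathcal K}(\hat\tau_K+\lambda\hat s_K)\Big\}.
$$

In every model with $\rho_O\le\rho$ and $b_K^T\beta\ge0$ for all $K\in\mathcal K$,

$$
E(\delta-\tau)^2\le\{2(1+\lambda)^2+1\}\min_{K\in\mathcal K}R_K .
$$

The sign condition holds for all sets if the covariates are independent and each affects $A$ and $Y$ in the same direction. For all subsets of $p$ covariates, the factor is then of order at most $p+\log\rho$, provided $n\ge\max(2p+7,\log\rho)$.

## 4 Examples

We first derive a finite-sample bound from (1). Choose $a$ so that $\rho=1+2a^2$. In both models, $R_*\le2/\{(\rho+1)(n-4)\}$. Let $p_0,p_1$ be the densities of the sample and let $\mathbf e$ be the vector of treatment noises. For any estimator, the larger of its two risks is at least

$$
\frac{t^2}{4}\int\min(p_0,p_1)
=\frac2n\,E\,\Phi\!\left(-\frac{\|\mathbf e\|}{\sqrt n}\right)
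\ge\frac{2\Phi(-1)}{n},
$$

by Jensen's inequality. For every $n>5$, this graph therefore satisfies

$$
\Pi_n(\mathcal G,\rho)\ge0.158\,\rho\,(1-4/n). \tag{6}
$$

We now classify the three graphs of Rutsch et al. (2025). Their $\mathcal G_1$ contains $O_2\to A$ and $O_1\leftarrow W_1\to A$, so it is multiply confounded. Letting $O_1$ approach $W_1$ reproduces (1), so (6) applies. Their numerical model has $\rho_O=1602.01/1.65\approx971$. With $\rho=971$ and $n=100$, every estimator is more than $140$ times worse than the MSE-optimal set in some model of the class.

Their $\mathcal G_2$ has the single confounding parent $O_2$ and the path $A\leftarrow W_1\to C_1\leftarrow O_1$. The set $K=\{C_1\}$ violates both conditions of Definition 3, so the large-sample price is linear in $\rho$. Deleting $C_1$ makes it logarithmic.

In their $\mathcal G_3$, every path from $A$ to a member of $O\setminus\{O_1\}$ passes through $Y$, so the graph is singly confounded. Here $k=4$. With $\rho=971$ and $n=100$, the estimator (5) is within a factor $19$ of the best of all $512$ sets in every model of the class. The worst-case factor for $O$ exceeds $1000$.

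## 5 Discussion

Our lower bounds concern guarantees over a class of models. A selection method can still improve considerably on $O$ in a particular model. In a multiply confounded graph, however, a large-sample guarantee of smaller order than $\rho$ needs assumptions beyond the graph, such as the one in Proposition 1.

Some questions remain. We have not determined the constant in Theorem 2(iii) for every graph, nor the sample size at which its lower bound takes effect. We also leave open the price in unconfounded graphs when $d$ is large, where shrinkage is known to improve on least squares under exogenous treatment (Spiess, 2017).

## Appendix 1

Risk ratios do not depend on the units of $A$ and $Y$. In Lemmas 1 and 3 and in the risk calculations for Theorems 1 and 2, we take $\sigma_{aa}=\omega=1$. Write $E(A\mid O)=\pi^TO$ and $A^\perp=A-\pi^TO$, so that $\operatorname{var}(A^\perp)=1/\rho_O$.

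### Risk bounds

**Lemma 1 (Sets with parallel bias).** Suppose $\rho_O>1$. Put $\theta=b_\emptyset^T\beta$, $D=(\rho_O-1)/(n-3)$ and $H=D\theta^2/(D+\theta^2)$. If $b_K\in\operatorname{span}(b_\emptyset)$, then

$$
R_K\ge(n-3)^{-1}+H .
$$

Moreover, $\min\{(1+\Lambda)D,\theta^2\}\le(2+\Lambda)H$ for every $\Lambda\ge0$.

*Proof.* Let $b_K=cb_\emptyset$. The variable $\{A-E(A\mid K)\}/\sigma_{aa.K}$ has variance $\rho_K$, covariance $1$ with $A$ and covariance $cb_\emptyset$ with $O$. Its projection on $(A,O)$ is therefore $cA+(1-c)\rho_OA^\perp$. Comparing variances gives $\rho_K\ge1+(1-c)^2(\rho_O-1)$. By (2),

$$
R_K\ge(n-3)^{-1}+c^2\theta^2+(1-c)^2D\ge(n-3)^{-1}+H .
$$

The last claim is trivial for $\theta=0$. Otherwise, multiply its left side by $H^{-1}=D^{-1}+\theta^{-2}$. ∎

**Lemma 2 (Soft thresholding).** Let $X\sim\mathcal N(\theta,s^2)$ be independent of $\hat s^2\sim s^2\chi^2_\nu/\nu$. If $\lambda^2=\Lambda_\nu(x)$ with $x\ge1$, then

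$$
E\{\operatorname{soft}(X;\lambda\hat s)-\theta\}^2\le\min\{(1+\lambda^2)s^2,\ s^2/x+\theta^2\}.
$$

*Proof.* We follow Donoho and Johnstone (1994). Take $s=1$ and first fix the threshold $t$. The risk at zero is $2\int_0^\infty z^2\phi(z+t)\,dz\le e^{-t^2/2}$. The derivative of the risk is $2\theta\Pr(|X|\le t)$, and its limit as $|\theta|\to\infty$ is $1+t^2$. The risk is thus at most $\min(1+t^2,e^{-t^2/2}+\theta^2)$. Now average over $t=\lambda\hat s$, using $Ee^{-\lambda^2\hat s^2/2}=(1+\lambda^2/\nu)^{-\nu/2}=1/x$. ∎

### Local models

Fix numbers $x_1,\dots,x_J$. Suppose the sample laws $P_j$ satisfy, under a common law $P$,

$$
\log\frac{dP_j}{dP}=x_jT_n-\frac{x_j^2}{2}+o_P(1),\qquad T_n\Rightarrow\mathcal N(0,1). \tag{A1}
$$

For prior weights $w_j$, the Bayes risk for estimating $x_j$ equals

$$
E_P\min_z\sum_jw_j\frac{dP_j}{dP}(z-x_j)^2 .
$$

The integrand is a nonnegative continuous function of the likelihood ratios. By Fatou's lemma, the lower limit of this risk is at least the Bayes risk of the same prior in the experiment $\mathcal N(x,1)$.

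**Lemma 3 (A different unbiased set in each model).** Fix a design and sets $K_1,\dots,K_J$. Suppose the vectors $b_{K_j}$ with $K_j\ne O$ are linearly independent. Put $h=(\rho_O/n)^{1/2}$. For any $x_1,\dots,x_J$, there are models with this design and effects $\tau=x_jh$ that satisfy (A1) and $nR_*\le\rho_{K_j}+o(1)$.

*Proof.* By independence and $b_O=0$, some vector $u$ satisfies $b_{K_j}^Tu=x_jb_{K_j}^T\pi$ for all $j$. In model $j$, take $\tau=x_jh$ and $\beta=h(u-x_j\pi)$. Then $K_j$ is unbiased and $\beta\to0$, so (2) gives $nR_{K_j}\to\rho_{K_j}$. Also

$$
Y=hu^TO+x_jhA^\perp+\epsilon .
$$

Relative to $x=0$, the log likelihood ratio is $x_jh\sum_iA_i^\perp\epsilon_i-x_j^2h^2\sum_i(A_i^\perp)^2/2$. Since $h^2\sum_i(A_i^\perp)^2\sim\chi^2_n/n$, this proves (A1). ∎

### Designs with competing sets

**Lemma 4 (Competing sets).** Let $\rho>1$ and $\varepsilon>0$.

(a) If $q\ge1$, there are a design with $\rho_O=\rho$ and $q$ sets $K_j$ with linearly independent vectors $b_{K_j}$ and $\rho_{K_j}\le1+\varepsilon$.

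(b) If $q=1$ and the graph is multiply confounded, the same holds with two sets.

*Proof.* Write $A=S+e$, where $e$ is the noise of $A$. It suffices to find sets whose bias vectors are generically independent, together with parameters for which

$$
\frac{\operatorname{var}(S\mid O)}{\operatorname{var}(S)}\to0,
\qquad
\frac{\operatorname{var}(S\mid K_j)}{\operatorname{var}(S)}\to1. \tag{A2}
$$

Indeed, we can then perturb to generic parameters and choose $\operatorname{var}(e)$ so that $\rho_O=\rho$. This choice only rescales each $b_{K_j}$, and $\rho_{K_j}\le\operatorname{var}(S)/\operatorname{var}(S\mid K_j)$.

(a) Order the confounding parents $O_1,\dots,O_q$ by the length of their shortest collider-free path to $A$. Put $K_j=\{O_{j+1},\dots,O_q\}$. A shortest such path from $O_j$ avoids $K_j$. Hence coordinate $j$ of $b_{K_j}$ is generically nonzero, while coordinates $j+1,\dots,q$ vanish. This gives independence.

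Now put coefficient one on the edges of a shortest path from $O_1$, and zero on all other edges of the design. Give its source variance one, and let the noise variances of its other covariates tend to zero. Then $S-O_1\to0$ in mean square, while every $K_j$ is independent of $S$. This proves (A2).

(b) Let $K$ violate both conditions of Definition 3. We first show that $K$ may be taken disjoint from $\mathrm{An}(A)$.

Consider a path from $A$ to a covariate that is open given a set $L$, and let $w$ be its last node in $\mathrm{An}(A)$. The next edge, if there is one, points out of $w$. No later collider has a descendant in $\mathrm{An}(A)$. Replacing the part before $w$ by a directed path from $w$ to $A$ therefore gives a path open given $L\setminus\mathrm{An}(A)$. Applying this to $L=K$ and to $L=K\cap\mathrm{An}(Y)$ shows that removing $\mathrm{An}(A)$ from $K$ preserves both violations.

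We use the sets $\emptyset$ and $K$. Generically, $b_\emptyset$ is nonzero and supported on $U$, while $b_K$ has a nonzero coordinate outside $U$. It remains to prove (A2) for $K$.

Since $K\cap\mathrm{An}(Y)$ is invalid, some path from $A$ to a node $Z\in O\setminus K$ is open given this set. The path lies in $\mathrm{An}(Y)\setminus\{Y\}$, so its non-colliders are outside $K$. Let $w$ be its last node in $\mathrm{An}(A)$, and put

$$
\mathcal D=\{w\}\cup\big[\mathrm{An}(Y)\setminus(\mathrm{An}(A)\cup\{Y\})\big].
$$

In the graph induced on $\mathcal D$, the node $w$ is a source, and every node outside $O$ has a child. We construct models on $\mathcal D$ with

$$
\operatorname{var}(w)=1,\qquad
\operatorname{var}(w\mid O\cap\mathcal D)\to0,\qquad
\operatorname{var}(w\mid K\cap\mathcal D)\to1. \tag{A3}
$$

If $w\in O$, independent variables suffice. Otherwise, write the structural equations as $CV=\epsilon$. Row $v$ of $C$ is supported on $v$ and its parents, and $C_{ww}=1$. Let $\epsilon_w$ have variance one and all other errors variance $\eta$. Every such matrix with nonzero diagonal defines a model.

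Let $\mathcal L$ be the affine space of these matrices in which every column indexed outside $O$ sums to zero. It contains a matrix with unit diagonal: in each such column, put $-1$ at one child. Matrices with nonzero diagonal are therefore dense in $\mathcal L$. For each of them, $\sum_v\epsilon_v$ is a linear function of $O\cap\mathcal D$. Since $w=\epsilon_w$,

$$
\operatorname{var}(w\mid O\cap\mathcal D)\le\eta|\mathcal D| .
$$

List the endpoints and non-colliders of the path from $w$ to $Z$ as $u_0=w,\dots,u_s=Z$. The nodes $u_{i-1}$ and $u_i$ occur together in the equation of a node $v_i$. This node is the child among the two if they are consecutive on the path, and otherwise the collider between them. The $v_i$ are distinct and differ from $w$.

Define $C^0$ by $C^0_{ww}=1$, $C^0_{v_iu_{i-1}}=-1$ and $C^0_{v_iu_i}=1$, with all other entries zero. Then $C^0\in\mathcal L$. If $\xi$ is the indicator vector of $\{u_0,\dots,u_s\}$, then $C^0\xi$ is the unit vector at $w$.

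Given $K\cap\mathcal D$, the remaining variables have as precision matrix the corresponding principal submatrix of $C^T\operatorname{cov}(\epsilon)^{-1}C$. As $\xi$ vanishes on $K$ and $\xi_w=1$, the Cauchy–Schwarz inequality gives

$$
\operatorname{var}(w\mid K\cap\mathcal D)\ge
\Big\{1+\eta^{-1}\sum_{v\ne w}(C\xi)_v^2\Big\}^{-1}.
$$

Let $C\to C^0$ through matrices in $\mathcal L$ with nonzero diagonal, and then let $\eta\to0$. This proves (A3).

Finally, transmit $w$ to $A$ along a directed path with unit coefficients and vanishing intermediate noise. Set all remaining coefficients of the design to zero. The path avoids $K$, so (A2) follows. ∎

## Appendix 2

### Proof of Theorem 1 (Price for a known design)

*Upper bound.* Put $\psi=\tau+\theta$ and $\hat\psi=\hat\tau_O+\hat\theta$. We can write

$$
Y=\psi A+\beta^T(O-b_\emptyset A)+\epsilon,
$$

where $A$, $O-b_\emptyset A$ and $\epsilon$ are independent. Change the sign of the sample of $A$ and keep the other two samples fixed. This preserves their law, changes the sign of $\hat\psi-\psi$, and leaves $\hat\theta$ and $\hat s$ unchanged. Thus $\hat\psi-\psi$ is orthogonal to every square-integrable function of $(\hat\theta,\hat s)$.

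The usual variance formula gives $\operatorname{var}(\hat\psi)=1/m$ and $\operatorname{var}(\hat\tau_O)=\rho_O/m$. Hence $\operatorname{var}(\hat\theta)=dD$. Write $\Lambda=\Lambda_\nu(r)$, and apply Lemma 2 conditionally on the regressors:

$$
E(\delta-\tau)^2\le\frac1m+\min\{(1+\Lambda)dD,\ dD/r+\theta^2\}.
$$

If $b_K\notin\operatorname{span}(b_\emptyset)$, then $R_K\ge r/(n-3)$. The risk is at most $(1+\Lambda)\rho_O/m\le d(\rho_O/r)(1+\Lambda)R_K$.

If $b_K\in\operatorname{span}(b_\emptyset)$, Lemma 1 bounds the risk by

$$
d\Big\{\frac{1+\rho_O/r}{n-3}+(2+\Lambda)H\Big\}
\le d\,\frac{\rho_O}{r}(2+\Lambda)R_K .
$$

*Lower bound.* Choose a set $K$ attaining the minimum in Definition 2, with $K=O$ if $r=\rho_O$. Apply Lemma 3 to $\emptyset$ and $K$ with the values $0$ and $x>0$. Call the laws $P_0$ and $P_x$.

Suppose that along a subsequence some estimators have risk ratio at most $y\rho_O/r$. Then

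$$
E_0(\delta/h)^2\le y/r+o(1),\qquad E_x(\delta/h-x)^2\le y+o(1).
$$

Under $P_x$, the log likelihood ratio $\ell$ converges in law to $\mathcal N(x^2/2,x^2)$. For $0<a<x$ and real $s$,

$$
P_x(\ell\le s)\le e^sP_0(\delta>ah)+P_x(\delta\le ah).
$$

Markov's inequality now gives

$$
\Phi(s/x-x/2)\le y\Big\{\frac{e^s}{ra^2}+\frac1{(x-a)^2}\Big\}. \tag{A4}
$$

Taking $(a,x,s)=(1,2,0)$ gives $y\ge\Phi(-1)/2$. For large $r$, take $a=1$, $x=(1-\varepsilon)(2\log r)^{1/2}$ and $s=\log r-2\log\log r$. The left side of (A4) tends to one, so $y\ge\{1-o(1)\}(1-\varepsilon)^2\,2\log r$.

Let $g(r)$ be the supremum of the bounds supplied by (A4), capped at $2+2\log r$. It has the stated properties. ∎

### Proof of Theorem 2 (Graphical trichotomy)

**Part (i).** Here $\rho_O=1$, so (3) gives the upper bound. In a submodel with known design and $\beta=0$, increasingly diffuse normal priors on $\tau$ have Bayes risks tending to $E(\sum_iA_i^2)^{-1}=1/(n-2)$. Since $R_*=1/(n-3)$, we have $\Pi_n\ge(n-3)/(n-2)$.

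**Part (ii).** The set $P$ is d-separated from $A$ given $\emptyset$. By Definition 3 with $K=\{U\}$, it is also d-separated from $A$ given $U$. Hence $\sigma_{au}\sigma_{uP}$ vanishes identically. The polynomial $\sigma_{au}$ is nonzero, so $P$ is independent of $(A,U)$ in every model.

Condition on the regressors. The statistics $\hat\tau_P$ and $\hat\tau_P-\hat\tau_O$ are independent normal variables, with means $\tau+\hat b\beta_U$ and $\hat b\beta_U$. Both are independent of the residual sum of squares of the regression on $A$ and $O$. Their conditional variances are $1/\mathrm{RSS}_{a.P}$ and $s^2=1/\mathrm{RSS}_{a.O}-1/\mathrm{RSS}_{a.P}$, where $\mathrm{RSS}_{a.K}$ is the residual sum of squares of $A$ on an intercept and $K$.

Let $b=\sigma_{au}$, so that $b^2=(\rho_O-1)\sigma_{uu.a}$ and $\theta=b\beta_U$. Inverse chi-squared moments give

$$
E\frac1{\mathrm{RSS}_{a.P}}=\frac1{m+1},\qquad
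Es^2=\frac{\rho_O-1}{m}+\frac1{m(m+1)},
$$

$$
E\hat b^2=b^2+\frac{\sigma_{uu.a}}{m+1}=m\,\sigma_{uu.a}\,Es^2 .
$$

With $\Lambda=\Lambda_\nu(\rho)$, Lemma 2 yields two bounds. The first is

$$
E(\delta-\tau)^2\le\frac1{m+1}+(1+\Lambda)Es^2\le\frac{(1+\Lambda)\rho_O}{m}. \tag{A5}
$$

If $\rho_O=1$, this suffices by (2). Otherwise, we also use

$$
\begin{aligned}
E(\delta-\tau)^2
&\le\frac1{m+1}+\frac{Es^2}{\rho}+Es^2\min(1+\Lambda,\ m\beta_U^2\sigma_{uu.a})\\
&\le\frac2m+\frac{1+\Lambda}{m(m+1)}+\min\{(1+\Lambda)dD,\theta^2\}\\
&\le d(3+\Lambda)\{(n-3)^{-1}+H\}.
\end{aligned}\tag{A6}
$$

If $K\cap\mathrm{An}(Y)$ is valid, then $\rho_K\ge\rho_O$, and (A5) is at most $d(1+\Lambda)R_K$. For every other $K$, the vector $b_K$ is supported on $U$, and Lemma 1 shows that (A6) is at most $d(3+\Lambda)R_K$.

The same two cases show that $r=\rho_O$ whenever $\rho_O>1$. Lemma 4(a) supplies a design with $\rho_O=\rho$, and Theorem 1 gives the lower bound.

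**Part (iii), lower bound.** Let $J=\max(q,2)$. Take the design and the $J$ sets from Lemma 4, and any prior on $J$ points. In the models of Lemma 3, we have $nR_*\le1+\varepsilon+o(1)$. By (A1), every estimator has average risk at least $(\rho/n)\{B-o(1)\}$, where $B$ is the normal Bayes risk of the prior. Hence $\liminf_n\Pi_n\ge B\rho/(1+\varepsilon)$. Take the supremum over priors and let $\varepsilon\to0$.

**Part (iii), upper bounds.** The bound $\rho$ follows from (3). For the other bound, fix $C>0$ and a small $\varepsilon>0$. We construct a randomized estimator. Averaging over its randomization can only reduce its risk.

Write $v_K=\operatorname{var}(\hat\tau_K)$. The laws of $\hat s_K^2/v_K$ and $(\hat\tau_O-\tau)/R_O^{1/2}$ do not depend on the model. The first tends to one in mean square. The second is a scaled $t$ law that tends to $\mathcal N(0,1)$ in total variation, with bounded fourth moment for large $n$. All limits below are therefore uniform over models.

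We use grids with independent uniform offsets. If a constant $x$ and a statistic $\hat x$ are rounded to such a grid of mesh $h$, the results differ with probability at most $E\min(1,|\hat x-x|/h)$. The estimator has three steps.

1. Round each $\log\hat s_K$ to a grid of mesh $\varepsilon$, and call the result $\log s_K$. Retain the sets with $s_K\le\varepsilon^2s_O$.
2. Round the retained estimates $\hat\tau_K$ to a second grid of mesh $\varepsilon s_O$. Let $\mathcal S$ be the set of resulting values.
3. If $\mathcal S$ is empty, return $\hat\tau_O$. Otherwise, apply to $\hat\tau_O$ a minimax estimator of a normal mean known to lie in $\mathcal S$, with standard deviation $s_O$. Project the result on $[\hat\tau_O-Cs_O,\hat\tau_O+Cs_O]$.

Let $(s_O^\circ,\mathcal S^\circ)$ result from the first two steps applied to $v_K^{1/2}$ and $E\hat\tau_K$. This pair depends only on the model and the offsets. By the rounding bound, it equals $(s_O,\mathcal S)$ outside an event of probability $\mathcal O(\varepsilon)+o(1)$. A valid set has $v_K\ge R_O/d$, so it does not contribute to $\mathcal S^\circ$ for large $n$. Thus $|\mathcal S^\circ|\le N$.

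The error is always at most $|\hat\tau_O-\tau|+2C\hat s_O$. Its fourth moment is therefore at most a constant times $R_O^2$, and the risk is at most $(1+2C)^2R_O$. If $R_*\ge\varepsilon^5R_O$, the risk ratio is at most $(1+2C)^2\varepsilon^{-5}$, which does not depend on $\rho$.

If $R_*<\varepsilon^5R_O$, an MSE-optimal set contributes a point $\mu\in\mathcal S^\circ$ with $|\mu-\tau|\le2\varepsilon R_O^{1/2}$. Given the offsets, the law of $\hat\tau_O$ is then within $\mathcal O(\varepsilon)+o(1)$ of $\mathcal N(\mu,s_O^{\circ2})$ in total variation. Under this normal law, the minimax theorem for a finite parameter set bounds the risk for $\mu$ before projection by $c_Ns_O^{\circ2}$. Projection adds at most $4s_O^{\circ2}E(Z^2;|Z|>C)$, where $Z\sim\mathcal N(0,1)$. The fourth-moment bound controls the exceptional event and the change of law, and gives

$$
E(\delta-\tau)^2/R_O\le c_N+4E(Z^2;|Z|>C)+\mathcal O(\varepsilon^{1/2})+o(1),
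$$

with constants depending only on $C$ and $\mathcal G$. Now use (3), divide the risk ratio by $\rho$, and let $n\to\infty$, $\rho\to\infty$, $\varepsilon\to0$ and $C\to\infty$, in that order. ∎

### Proof of Theorem 3 (Complete graphs)

The upper bound is (3). For the lower bound, we hide a confounder so that it is effectively observed only about $n-k$ times.

Fix a prior on points $x_1,\dots,x_J$ with normal Bayes risk $B$. By translation, assume $x_1=0$. Let $O_1$ be the last member of $O$ in a topological order. Denote $J-1$ other members by $Z=(Z_2,\dots,Z_J)$ and the remaining $k-J$ by $W$. Let $U$, $Z$ and $W$ have independent standard normal coordinates. For a fixed small $\eta>0$ and an arbitrary vector $c$, put

$$
O_1=U+c^TW,\qquad A=A^\circ+\eta\sum_{j=2}^JZ_j,\qquad A^\circ=aU+e .
$$

Here $\operatorname{var}(e)=1/\rho$, $s=1-(J-1)\eta^2$ and $a^2=s-1/\rho$. Covariates outside $O$ are independent noise. Completeness of the graph permits this design. For every $c$, we have $\operatorname{var}(A^\circ)=s$, $\sigma_{aa}=1$ and $\rho_O=\rho$.

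The variable $\tilde U=sU/a-A^\circ$ is independent of $(A,Z)$ and has variance $v=s/(\rho s-1)$. Consider the outcomes

$$
Y=\gamma^TZ+\psi A^\circ-\theta\tilde U+\epsilon,\qquad \operatorname{var}(\epsilon)=1-\theta^2v .
$$

Their causal effect is $\tau=\psi+\theta$, and the law of $Y$ given $(A,Z)$ is $\mathcal N(\gamma^TZ+\psi A^\circ,1)$. Put

$$
n_0=n-k+J,\qquad V=\frac1{ns}+\frac1{n_0v}.
$$

In model $j$, take

$$
\psi_j=\frac{x_j}{ns\sqrt V},\qquad \theta_j=\frac{x_j}{n_0v\sqrt V},\qquad \tau_j=x_j\sqrt V .
$$

Then $\psi_j=\mathcal O(n^{-1/2})$ and $\theta_j=\mathcal O(n_0^{-1/2})$, so the noise variance is eventually positive. In all models, use the same vector $\gamma$, with $\gamma_j=\{(s+\eta^2)\tau_j-s\psi_j\}/\eta$. It tends to zero.

Adjusting for all of $Z$ is unbiased in model $1$. In model $j\ge2$, adjusting for $Z\setminus\{Z_j\}$ gives expectation $(s\psi_j+\eta\gamma_j)/(s+\eta^2)=\tau_j$. Since $\operatorname{var}(Y)\to1$, equation (2) gives

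$$
R_*\le\frac{1+o(1)}{ns} \tag{A7}
$$

in all these models, uniformly in $c$.

Give $c$ the prior $\mathcal N(0,t^2I)$. The sample vector of $O_1$ is $\mathbf U+\mathbf Wc$. For fixed $n$ and $t\to\infty$, its component in the column space of $\mathbf W$ can be replaced by $\mathbf Wc$ with vanishing error in total variation. Estimators can be restricted to the convex hull of the $\tau_j$, so the Bayes risks converge as well.

After a rotation depending only on $\mathbf W$, the informative data consist of $n$ independent copies of $(A,Z,Y)$, with $U$ observed in only $n_0$ of them. In this experiment, put $F=Y-\gamma^TZ$. In model $j$,

$$
F\mid A,Z\sim\mathcal N(\psi_jA^\circ,1),\qquad
\tilde U\mid A,Z,F\sim\mathcal N\{-\theta_jv(F-\psi_jA^\circ),\ v(1-\theta_j^2v)\}.
$$

Under model $1$, the variables $A^\circ,F,\tilde U$ are independent. Expanding the normal densities gives the log likelihood ratio

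$$
\psi_j\sum_{i\le n}A_i^\circ F_i-\theta_j\sum_{i\le n_0}\tilde U_iF_i
-\tfrac12(ns\psi_j^2+n_0v\theta_j^2)+o_P(1).
$$

The two sums are uncorrelated, and $ns\psi_j^2+n_0v\theta_j^2=x_j^2$. As $n_0\to\infty$, the central limit theorem gives (A1). The Bayes risk for $\tau$ is therefore at least $\{B-o(1)\}V$. By (A7),

$$
\Pi_n(\mathcal G,\rho)\ge\{B-o(1)\}\{1+(\rho s-1)n/n_0\}.
$$

Finally, $n/n_0\sim d$. Let $\eta\to0$ and choose priors with $B\to1$. ∎

### Proof of Theorem 4 (Hardness of approximation)

We reduce from the NP-complete problem of deciding whether an undirected graph on $p$ vertices has an independent set of size $s\le p$. We may assume that $p$ is large. Let $L$ be the strictly lower triangular part of its adjacency matrix. Fix a rational $u$ with $\alpha<1+u<\rho$, take $n=p^{19}$, and define

$$
X=p^{-6}LX+\epsilon_X,\qquad
A=U+\frac1p\sum_iX_i+e,\qquad
Y=A-\frac{s}{up^2}U+\frac1p\sum_iX_i+\epsilon .
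$$

The source $U$ has variance $u$, and all other noises have variance one.

For a covariate set $K$, let $S=\{i:X_i\notin K\}$, and let $e(S)$ be the number of edges within $S$. The precision matrix of $X$ is $Q=(I-p^{-6}L)^T(I-p^{-6}L)$, and $\|L\|\le p$. Expanding the inverse gives, uniformly in $S$,

$$
f(S):=\operatorname{var}\Big(\sum_iX_i\,\Big|\,K\Big)
=\mathbf 1^T(Q_{SS})^{-1}\mathbf 1
=|S|+2p^{-6}e(S)+\mathcal O(p^{-9}).
$$

In particular, $\rho_O=1+u+\mathcal O(1/p)\le\rho$, and $\sigma_{yy.aK}=1+\mathcal O(1/p)$ for every $K$.

If $U\in K$, then $\sigma_{aa.K}=1+\mathcal O(1/p)$, so $nR_K\ge1-o(1)$. If $U\notin K$, then $\sigma_{aa.K}=1+u+\mathcal O(1/p)$ and the bias is

$$
\frac{f(S)-s}{p^2\sigma_{aa.K}} .
$$

When $S$ is independent and has size $s$, this bias is $\mathcal O(p^{-11})$, and $nR_K=1/(1+u)+o(1)$. Otherwise $|f(S)-s|\ge p^{-6}$, and $nR_K$ is at least a constant times $p^3$.

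Suppose an independent set of size $s$ exists. Since $\alpha<1+u$, every $K$ with $R_K\le\alpha R_*$ must then omit $U$ and have such a set as its $S$. Checking the returned set decides the instance. All numbers are polynomially bounded, and $d\to1$. ∎

### Proof of Proposition 1 (Nonnegative biases)

By joint normality, $(\hat\tau_K-E\hat\tau_K)/\hat s_K$ has a $t$ distribution with at least $n-p-2$ degrees of freedom, and $E\hat s_K^2=\operatorname{var}(\hat\tau_K)$. Put $x=3|\mathcal K|\rho^2d^2$. We have $\Phi(-t)\le e^{-t^2/2}/2$ for $t\ge0$, and $(1+\lambda^2/\nu)^{-\nu/2}$ decreases in $\nu$. Since the biases are nonnegative, it follows that

$$
\Pr(\hat\tau_K+\lambda\hat s_K<\tau)\le\frac1{2x},
\qquad\text{and hence}\qquad
\Pr(\delta<\tau)\le\frac1{6\rho^2d^2}.
$$

For $m\ge4$, inverse chi-squared moments show that $E(\hat\tau_O-\tau)^4$ and $E\hat s_O^4$ are both at most $6R_O^2$. Also $(\tau-\delta)_+\le|\hat\tau_O-\tau|+\lambda\hat s_O$. The Cauchy–Schwarz inequality and (3) give

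$$
E(\tau-\delta)_+^2\le(1+\lambda)^2R_O/(\rho d)\le(1+\lambda)^2R_* .
$$

For any $K\in\mathcal K$,

$$
(\delta-\tau)_+^2\le(\hat\tau_K-\tau+\lambda\hat s_K)^2+(\hat\tau_O-\tau-\lambda\hat s_O)_+^2 .
$$

The first term has expectation at most $(1+\lambda)^2R_K$. By Lemma 2 at mean zero, the second has expectation at most $R_O/x\le R_*$. Adding the three bounds proves the claim. ∎
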